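# Blind Twins: A Tight Worst-Case Limit on Off-Policy Objectives for Lossy State Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When transitions are deterministic, one off-policy loss, the trajectory Bellman residual, suffices to identify a near-optimal policy. In stochastic multi-turn environments, one might hope to repair this loss with auxiliary heads, contrastive terms, or a latent world model. We prove a worst-case limit on all of these repairs. For every code size, we construct an MDP with uniformly random logged actions in which every state encoder of that size has a *blind twin*. No policy that reads the twin's codes earns more than 0.01, although the optimal value is at least 0.99. Yet the twin reproduces the joint law of codes, actions and reward, and it reconstructs the raw states equally well under log-loss, up to normalized error $e^{-\Omega(\mathcal E)}$. Here

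$$\mathcal E=\min\Big\{K\log C,\ \sqrt{H\log A\log C}\Big\},$$

where $H$ is the horizon, $A\ge2$ is the number of actions, $K\ge2$ bounds the number of stochastic transitions, and $C\in[(100HA)^{10},A^H]$ bounds all-policy concentrability. For encoders with at least $C$ codes, an explicit objective matches the exponent up to a constant factor.

## 1 Introduction

Supervised learning is organized around a loss: a number computed from data whose near-minimizers are good models. Value-based reinforcement learning (RL) has long sought such a number (Baird, 1995). Its standard algorithms instead use target networks or adversarial critics.

Yuan, Chen, Jia, Rakhlin and Xie (2025) showed that single-turn language model reasoning needs neither device. Their Trajectory Bellman Residual Minimization (TBRM) trains one network on one off-policy objective. Under realizability and coverage, it tolerates inverse-polynomial optimization error. The analysis requires deterministic transitions, which rules out random replies from tools or users.

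The Bellman residual is known to be biased under such randomness, but this excludes only one loss. A network can also output variances, density ratios, or an embedding of the state. Its objective can add contrastive learning, inverse dynamics, latent prediction, or reconstruction. Can some combination recover TBRM's guarantee?

We ask for less than a good policy. View all outputs of the network as a code for the state, and require only that *some* good policy can be read from the code. Even this is impossible with a polynomial margin once the number of stochastic turns grows. The reason is a property of the environment: it can imitate its own logged data while erasing the one piece of information that the agent needs.

### 1.1 Our Results

All results concern deterministic state encoders with finitely many codes, scored on trajectories with uniformly random actions.

1. **Blind twins.** In the parameter range of the abstract, and for each code size, there is one MDP in which every encoder has a blind twin (Theorem 1). States have polynomial length in the horizon and the code length. The result covers every stable function of the encoded data distribution, together with log-loss reconstruction by unrestricted decoders.

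2. **Static backgrounds.** For objectives that use windows of $o(H)$ steps, the margin is already superpolynomially small on polynomial-size tabular MDPs with an irrelevant, unchanging background (Theorem 2).

3. **A matching objective.** With at least $C$ codes, and in the same parameter range, the best possible margin is $e^{-\Theta(\mathcal E)}$ (Theorem 3 and Corollary 4). Each stochastic turn costs a factor polynomial in $C$, until importance weighting over blocks becomes cheaper.

These are worst-case statements about near-minimizers. They do not apply to methods that compare two networks on the same raw states, or to methods that collect on-policy data (Section 6).

## 2 Preliminaries

We describe the environment (Section 2.1), the encoders (Section 2.2), and the objectives (Section 2.3). Logarithms are natural. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\mathrm{TV}$ for total variation distance.

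### 2.1 Multi-Turn Reinforcement Learning

An MDP has a finite layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ and actions, or tokens, in $[A]$. An outcome reward $r\in\{0,1\}$ is drawn given $(s_H,a_H)$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,r)$, and we also write $s_{H+1}=r$. Let $J(\pi)=\mathbb E_\pi[r]$ and $J^\star=\max_\pi J(\pi)$.

Transitions are deterministic except from a known set $\mathcal K\subseteq[H-1]$ of *stochastic layers*, where the environment replies. The behavior policy $\mu$ picks actions uniformly. The MDP has *concentrability* at most $C$ if its occupancy measures satisfy

$$d_h^\pi(s,a)\le C\,d_h^\mu(s,a)\qquad\text{for all }\pi,h,s,a.$$

A KL penalty of weight $\beta$ toward $\mu$ changes any policy's value by at most $\beta H\log A$. Our lower bounds therefore keep a constant value gap for $\beta\le 1/(10H\log A)$, and we omit the penalty.

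### 2.2 State Encoders

An *encoder* is any map $\phi:\mathcal S\to[Z]$, where $Z\ge2$. The code $\phi(s)$ collects everything that the trained networks compute from $s$, at finite precision. This includes logits, critics and embeddings. The *transcript* of a trajectory is

$$\phi(\tau)=\big(\phi(s_1),a_1,\dots,\phi(s_H),a_H,r\big).$$

It lies in a set $\mathcal Y$ of size $2(ZA)^H$. Put $D=\log|\mathcal Y|$, and let $P_\phi$ be the law of the transcript under $\mu$.

Let $J(\phi)$ be the largest expected reward of a policy that sees only the codes and actions so far. This policy may be designed with full knowledge of $\phi$ and the MDP.

### 2.3 Objectives

A function $F$ of a distribution on $\mathcal Y$ is *$\Lambda$-stable* if

$$|F(P)-F(P')|\le\Lambda\sqrt{\mathrm{TV}(P,P')}.$$

A *view* $Y$ is a subset of the transcript's coordinates, and $Y_\phi$ is its value under $\phi$. For $I\subseteq[H]$, write $s_I=(s_h)_{h\in I}$. Under $\mu$, the conditional entropy $\mathsf H(s_I\mid Y_\phi)$ is the least log-loss of any decoder that predicts the raw states $s_I$ from that view.

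**Definition 1.** An *objective* has the form

$$\mathcal L(\phi)=F(P_\phi)+\sum_{I,Y}\alpha_{I,Y}\,\mathsf H(s_I\mid Y_\phi),\qquad\alpha_{I,Y}\ge0,$$

where $F$ is $\Lambda$-stable, and $F$ and $\alpha$ are fixed before the MDP. Its *scale* is $\Lambda+D\sum\alpha_{I,Y}$.

The factor $D$ appears because each conditional entropy varies by at most $D$ as $\phi$ varies. We normalize the scale to at most one. The definition includes the following families.

**Trajectory and minibatch losses.** The expectation of a $[0,1]$-valued function of $n$ independent transcripts is $\sqrt n$-stable. This covers bounded Bellman residuals and bounded contrastive, self-predictive and inverse-dynamics losses.

**Trained heads.** Infima and suprema preserve stability. Heads that read only transcripts can therefore be trained, even adversarially.

**Latent world models.** The entropy of a view is $2D$-stable. Indeed, at distance $\delta$, entropies differ by at most $\delta D$ plus the binary entropy of $\delta$, which is at most $2\sqrt\delta$. Hence the best reconstruction loss plus the best latent prediction loss,

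$$\sum_{h\le H}\mathsf H\big(s_h\mid\phi(s_h)\big)+\sum_{h<H}\mathsf H\big(\phi(s_{h+1})\mid\phi(s_h),a_h\big),$$

is an objective of scale $O(HD)$.

## 3 Blind Twins

**Assumption 1.** $A\ge2$, $K\ge2$, and $(100HA)^{10}\le C\le A^H$.

In our MDP, the agent copies a password to earn a ticket, holds on to the ticket, and redeems it for a key to the next level. Set

$$b=\Big\lfloor\tfrac1{10}\log_AC\Big\rfloor,\qquad k=A^b,\qquad d=\min\Big\{\lfloor K/2\rfloor,\ \big\lfloor\sqrt{H/(8b)}\big\rfloor\Big\},$$

$$N=k^d,\qquad L=b(d+1),\qquad R=|\mathcal Y|^4.$$

Assumption 1 gives $1\le b\le H/10$, $k\ge100H$ and $d\ge1$.

**Ticket types.** Let $\rho=k^{-2}$, $p=k^{-4}$ and $\lambda=1/(4k^3)$. Define

$$\sigma_0=0,\qquad \sigma_{n+1}=\frac{\sigma_n+\lambda}{1-p}.$$

A ticket's type is $\mathsf{sure}$, $\mathsf{live}$ or $\mathsf{void}$. For $0\le n\le k$ and a bit $c$, define a distribution $\kappa_n(\cdot\mid c)$ on types as follows.

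- If $c=1$, the type is $\mathsf{live}$.
- If $c=0$, it is $\mathsf{sure}$ with probability $\sigma_n$, $\mathsf{live}$ with probability $\lambda$, and $\mathsf{void}$ otherwise.

Let $q_n$ be the law of the type when $c\sim\mathrm{Ber}(p)$. A ticket of type $u$ pays with probability $g_n(u)$, where

$$g_n(\mathsf{sure})=1,\qquad g_n(\mathsf{live})=\frac{p\rho+(1-p)\lambda}{p+(1-p)\lambda},\qquad\sum_uq_n(u)g_n(u)=\rho.\tag{1}$$

The last equation defines $g_n(\mathsf{void})$. Lemma A.1 checks that these are probabilities. Let $\nu_n$ be the joint law of $u\sim q_n$ and $x\sim\mathrm{Ber}(g_n(u))$.

**The episode.** The episode begins with at least one dummy layer, each with a single state, so that the horizon is exactly $H$. The environment then draws a uniform *counter* $t\in\{0,\dots,N-1\}$ and a uniform *tag* $\omega\in[R]$. The counter stays in the state. Its base-$k$ digits are $t_1,\dots,t_d$, with $t_1$ least significant. The initial *key* is $x=1$.

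Put $b_1=4b$ and $b_i=2b$ for $i>1$. Each level $i=1,\dots,d$ has four phases.

1. **Write.** A uniform password $y\in[A]^{b_i}$ is displayed. The agent writes a word $w$ in $b_i$ steps. The state is $(t,\omega,x,y,\text{prefix of }w)$.
2. **Deal.** On the last writing transition, put $c=x\cdot\mathbf 1\{w=y\}$. The agent receives the *earned ticket* $(\omega,w,u)$, with $u\sim\kappa_{t_i}(\cdot\mid c)$. The environment also draws independent *decoys* $T_1,\dots,T_L$. Each consists of a uniform tag, a uniform word in $[A]^{b_i}$, and a type from $q_{t_i}$, all independent.
3. **Scan.** At step $l=1,\dots,L$, the state is $(t,T,T_l,\dots,T_L)$, where $T$ is the ticket held. Action 1 keeps $T$. Every other action replaces it by $T_l$.
4. **Redeem.** The state is $(t,T)$. Under any action, a new key $x\sim\mathrm{Ber}(g_{t_i}(u))$ is drawn, where $u$ is the type of $T$. The tag of $T$ becomes the current tag. At level $d$, the new key is the reward.

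Tags affect neither the reward nor any other coordinate. Erasing them gives an exact abstraction of the MDP whose size does not depend on $Z$. For large $Z$, an encoder can therefore retain everything relevant.

### 3.1 Theoretical Analysis

**Motivation.** Under $\mu$, almost all live tickets are handed out at random, and the earned ticket is almost always swapped away. The data show that copying produces a live ticket and that live tickets usually pay. They do not show that the live tickets *produced by copying* pay.

A twin exploits this by displaying a fake password. It labels as live the tickets that match the fake password, along with some sure tickets. This uses up sure tickets, so the result looks like a world whose digit is one lower.

If the digit is zero, the twin borrows from a later level. The displayed earlier levels are then disconnected from the reward and can be fabricated from the tags, with digits $k-1$. The overall effect is to subtract one from $t$, which barely changes a uniform counter.

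**Self-simulation.** For $0\le n<k$, a bit $c$, a type $u$ and $U\in[0,1]$, define

$$f_n(c,u,U)=\begin{cases}\mathsf{void}&\text{if }c=0\text{ and }u\ne\mathsf{sure},\\ \mathsf{sure}&\text{if }c=0,\ u=\mathsf{sure}\text{ and }U<\sigma_n/(\sigma_n+\lambda),\\ \mathsf{live}&\text{otherwise.}\end{cases}$$

Draw a table with one independent row per tag. For each level $i$, independently, row $\omega$ contains three independent entries:

- a uniform password $\tilde y_i(\omega)\in[A]^{b_i}$;
- a uniform number $U_i(\omega)\in[0,1]$;
- a pair $(\tilde u_i(\omega),\tilde x_i(\omega))\sim\nu_k$.

Put $\tilde x_0(\omega)=1$. The table defines a layer-preserving map $\Psi:\mathcal S\to\mathcal S$. It fixes dummy states, and it sends all states with $t=0$ in a layer to one fixed state of that layer.

For $t\ne0$, let $j$ be the first level with $t_j>0$, and put $t^-=t-1$. Thus $t_i^-=k-1$ for $i<j$, $t_j^-=t_j-1$, and later digits are unchanged. The map replaces $t$ by $t^-$. It makes two further changes, at levels $i\le j$ only.

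- In a writing state with tag $\omega$, it replaces $(x,y)$ by $(\tilde x_{i-1}(\omega),\tilde y_i(\omega))$.
- In each ticket $(\omega,w,u)$, it replaces $u$ by

$$f_{t_i^-}\Big(\tilde x_{i-1}(\omega)\mathbf 1\{w=\tilde y_i(\omega)\},\ u',\ U_i(\omega)\Big),\qquad u'=\begin{cases}u&i=j,\\ \tilde u_i(\omega)&i<j.\end{cases}\tag{2}$$

On trajectories, $\Psi$ acts state by state and leaves the actions and reward unchanged.

**Lemma 1 (Self-Simulation Lemma).** If $\tau\sim\mu$ is independent of the table, then the laws of $\Psi(\tau)$ and $\tau$ are within total variation $2/N$.

The proof is in Appendix B. Every realization $\psi$ of $\Psi$ erases the first password. The twin of $\phi$ is $\phi\circ\psi$ for a suitable realization, chosen in Appendix C.

**Theorem 1 (Blind twins).** Suppose Assumption 1 holds, and let $Z\ge2$. There is an MDP with horizon $H$, $A$ actions, one initial state, at most $K$ stochastic layers, concentrability at most $C$, $\log|\mathcal S|=O(H^2\log(ZA))$ and $J^\star\ge0.99$, with the following property. For every $\phi:\mathcal S\to[Z]$, there is $\phi':\mathcal S\to[Z]$ such that:

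1. $J(\phi')\le0.01$;
2. $\mathrm{TV}(P_\phi,P_{\phi'})\le3e^{-\mathcal E/60}$;
3. $\mathsf H(s_I\mid Y_{\phi'})\le\mathsf H(s_I\mid Y_\phi)+14De^{-\mathcal E/60}$ for every $I$ and every view $Y$;
4. $\mathcal L(\phi')\le\mathcal L(\phi)+e^{-\mathcal E/180}$ for every objective of scale at most one.

Neither the MDP nor the twin depends on the objective. Since all rollouts share one initial state, the theorem also covers losses on groups of rollouts from the same prompt.

**Static backgrounds.** Many objectives look only a few steps ahead. A *window of length $W$* is a segment $(s_h,a_h,\dots,a_{h+W-1},s_{h+W})$ with $h+W\le H+1$. Call an objective *$W$-local* if two conditions hold. First, its stability bound holds with $\mathrm{TV}(P,P')$ replaced by the largest distance between marginals on such a window. Second, each reconstruction term has $s_I$ and $Y$ inside one such window.

**Theorem 2.** Let $A,Z\ge2$ and $W\ge1$, and suppose that

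$$d_W=\Big\lfloor\frac{H}{W+6\lceil\log_A(100H)\rceil}\Big\rfloor\ge1.$$

For every $W$-local objective of scale at most one, there is an MDP with the following properties.

1. It is the product of a tabular MDP with at most $(100HA)^8$ states per layer and an independent background of $O(D)$ bits that never changes during an episode.
2. Its concentrability is at most $(100HA)^{10}$, and $J^\star\ge0.99$.
3. Some encoder with $J(\phi')\le0.01$ satisfies $\mathcal L(\phi')\le\min_\phi\mathcal L(\phi)+2H^{-d_W/2}$.

The proof is in Appendix D.

## 4 A Matching Objective

Fix $\varepsilon\in(0,1]$. Put $\xi=\varepsilon^2/(36H^2C)$ and $G=\lceil\xi^{-1/2}\rceil$. A *head* maps each code to an action and a value in $\{0,1/G,\dots,1\}$. Together with an encoder, it defines a deterministic policy $\pi$ and a function $v$ on states. Put $v(s_{H+1})=r$.

We use two kinds of loss terms, called *links*. A *residual link* at a deterministic layer $h$ is

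$$\big(v(s_{h+1})-v(s_h)\big)_++\mathbf 1\{a_h=\pi(s_h)\}\big(v(s_h)-v(s_{h+1})\big)_+.$$

A *weighted link* over layers $h,\dots,h'-1$ is

$$v(s_h)^2-2v(s_h)\,v(s_{h'})\prod_{l=h}^{h'-1}\big(A\cdot\mathbf 1\{a_l=\pi(s_l)\}\big).$$

Split the layers into $m$ consecutive segments in one of two ways.

- **By turns.** End a segment at each layer in $\mathcal K\cup\{H\}$. Use a one-layer weighted link there, and residual links elsewhere. Then $m=|\mathcal K|+1$, and we put $B=1$.
- **By blocks.** For $B\in[H]$, use $m=\lceil H/B\rceil$ segments of at most $B$ layers. Each is one weighted link.

Let $\ell_j$ be the sum of the links in segment $j$, and define

$$\mathcal L^{\rm seg}(\phi)=\frac1{6HA^B}\min_{\text{head}}\ \mathbb E_\mu\Big[\sum_{j=1}^m\xi^{m-j}\ell_j\Big].\tag{3}$$

The geometric weights stop an earlier segment from distorting a later one to make its own target easier to predict.

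**Theorem 3.** Let $Z\ge8AH\sqrt C/\varepsilon$. The objective (3) has scale at most one. In every MDP with stochastic layers $\mathcal K$ and concentrability at most $C$,

$$\mathcal L^{\rm seg}(\phi)\le\min_{\phi'}\mathcal L^{\rm seg}(\phi')+\frac{\xi^m}{6HA^B}\quad\Longrightarrow\quad J(\phi)\ge J^\star-\varepsilon.$$

The policy given by a minimizing head is itself $\varepsilon$-optimal.

Call $\gamma$ an *achievable margin* if, for every $\mathcal K$ with $|\mathcal K|\le K$, some objective of scale at most one has the following property. In every MDP with these stochastic layers and concentrability at most $C$, every encoder within $\gamma$ of the minimum satisfies $J(\phi)\ge J^\star-1/2$. Let $\gamma^\star$ be the supremum of the achievable margins.

**Corollary 4.** Under Assumption 1, for every $Z\ge C$,

$$e^{-6\mathcal E}\le\gamma^\star\le e^{-\mathcal E/180}.$$

Both proofs are in Appendix E. With two actions, $K=H-1$ and $C=(200H)^{10}$, the margin is $\exp(-\Theta(\sqrt{H\log H}))$ for large $H$. With no stochastic layers, Theorem 3 gives a polynomial margin, in agreement with the analysis of TBRM.

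## 5 Related Works

**Bellman residuals.** Baird (1995) identified the double-sampling problem. Sutton and Barto (2018, Section 11.6) showed that the Bellman error is not determined by observed features and rewards. Fujimoto et al. (2022) studied its failure as a proxy for value error. TBRM builds on the change of trajectory measure of Jia, Rakhlin and Xie (2025). Panaganti et al. (2026) apply related trajectory losses to interactive agents. Restricting access to states through network outputs follows the definition of model-free learning by Sun et al. (2019).

**Offline lower bounds.** Foster et al. (2022) showed that value realizability and concentrability do not suffice for offline RL. Jia, Rakhlin, Sekhari and Wei (2024) proved such a barrier for policy evaluation from trajectories. Our scan phase adapts the hold-or-resample idea behind their replicator construction. Their bounds concern a given class of value functions. With a suitable extra function, such as a Lagrange multiplier, realizability does permit efficient learning (Uehara et al., 2023). Theorem 1 allows arbitrary extra outputs within the code size, and it holds in one known MDP.

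**Representation learning.** Contrastive learning recovers latent states in block MDPs (Misra et al., 2020). Multi-step inverse dynamics filter exogenous noise when the controllable dynamics are nearly deterministic (Efroni et al., 2022). The instances in Theorem 2 are exogenous block MDPs with stochastic controllable dynamics.

Failures of particular objectives are known. Chen, Luo and Li (2021) observed that shared random bits suppress other features in contrastive learning, and our tags play a related role. Pendharkar (2026) and the preprint arXiv:2612.26987 exhibit predictive objectives that discard information needed for control, the latter at exact optima. Our bounds concern near-optima, but they hold for all objectives in Definition 1, including those that use rewards and reconstruction.

**Scoring rules.** The weighted link elicits an optimizer together with its value, as in Frongillo and Kash (2021). The weights in (3) approximate a lexicographic score (Fissler and Hoga, 2024).

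## 6 Comparison with Related Algorithms

The table shows what Theorem 1 covers. For bounded losses, its conclusion is relative to the scale of the loss.

| Method | Information used | Covered |
|---|---|---|
| Step or trajectory Bellman residual, with extra heads | Transcripts | Yes |
| End-to-end contrastive, self-predictive or inverse-dynamics loss | Minibatches of transcripts | Yes |
| Latent world model with unrestricted log-loss decoders | Transcripts and reconstruction | Yes |
| Target networks, minimax critics, tournaments | A second network on the same raw states | No |
| World model without a bottleneck | The whole state | No |
| Kernel or pixel-distance loss | A given geometry on raw states | No |
| Double sampling, on-policy return | Resets or fresh rollouts | No |

The fourth row is a real exception. The pair $(\phi,\phi')$ can be told apart by evaluating both on the same trajectories, even though their separate laws nearly coincide. Minimax methods (Uehara et al., 2023) and tournaments (Xie and Jiang, 2021) use this kind of joint information.

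## 7 Conclusion

A stochastic environment can give every bounded-size encoder a twin that fits the logged data equally well, up to a superpolynomially small error, and is useless for control. Under Assumption 1, and with at least $C$ codes, the best normalized objective has margin $\exp(-\Theta(\min\{K\log C,\sqrt{H\log A\log C}\}))$. The polynomial tolerance enjoyed by TBRM thus survives a bounded number of stochastic turns, and in the worst case no more. We have not optimized the constants in the exponent, and we leave constant concentrability open.

# Appendix

## A Technical Tools

**Lemma A.1 (Tickets).** Let $k\ge100$.

(a) For $0\le n\le k$, both $q_n$ and $\kappa_n(\cdot\mid0)$ give non-void types total probability at most $\rho$. Every nonzero value of $q_n$ is at least $\lambda$. Also, $g_n(\mathsf{void})\in[0,\rho]$ and $g_n(\mathsf{live})\in[1-4/k,1]$.

(b) Let $n<k$ and $(u',x)\sim\nu_{n+1}$, and let $U$ be independent and uniform. For each fixed $c$, we have $f_n(c,u',U)\sim\kappa_n(\cdot\mid c)$.

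(c) If in addition $c\sim\mathrm{Ber}(p)$ is independent of $(u',x,U)$, then $(f_n(c,u',U),x)\sim\nu_n$.

*Proof.* (a) Since $(1-p)^k\ge1/2$,

$$\sigma_n=\lambda\sum_{l=1}^n(1-p)^{-l}\le2k\lambda=\rho/2.$$

Both non-void probabilities are thus at most $p+\sigma_n+\lambda\le\rho$. We have $q_n(\mathsf{live})=p+(1-p)\lambda\ge\lambda$ and $q_n(\mathsf{void})\ge1-\rho$. Also $q_0(\mathsf{sure})=0$, and

$$q_{n+1}(\mathsf{sure})=(1-p)\sigma_{n+1}=\sigma_n+\lambda.\tag{4}$$

By (1), $0\le1-g_n(\mathsf{live})\le p/\lambda=4/k$. Non-void types contribute at most $\rho$ to the mean payoff $\rho$, so $g_n(\mathsf{void})\ge0$. They each pay with probability at least $\rho$, so $g_n(\mathsf{void})\le\rho$.

(b) The case $c=1$ is immediate. For $c=0$, the number $U$ splits the mass in (4) into $\sigma_n$ and $\lambda$.

(c) Put $\hat u=f_n(c,u',U)$. By (b), $\hat u\sim q_n$. If $\hat u=\mathsf{sure}$, then $u'=\mathsf{sure}$, and so $x=1$. Next,

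$$\Pr(\hat u=\mathsf{live},\,x=1)=p\rho+(1-p)\lambda=q_n(\mathsf{live})\,g_n(\mathsf{live}).$$

Finally, $\Pr(x=1)=\rho$, which determines the void case in agreement with (1). ∎

The next lemma replaces a random table by a fixed one.

**Lemma A.2 (Fixing the table).** Let $2\le N\le A^H$ and $R=|\mathcal Y|^4$. Let $\tau,\tau'$ be random trajectories on one state space. Let $\Psi$ be a layer-preserving map determined by a table with independent rows, independent of $\tau'$. Suppose that:

1. $\Psi(\tau')$ uses only a set of rows determined by $\tau'$, and two independent copies of $\tau'$ use a common row with probability at most $H^2/R$;
2. on each of at most $H$ given windows, the laws of $\Psi(\tau')$ and $\tau$ are within total variation $2/N$.

Then, for every encoder $\phi$, some realization $\psi$ has the following properties on every given window. The laws of $\phi(\psi(\tau'))$ and $\phi(\tau)$ are within $3/N$. Moreover, for all $I$ and $Y$ inside the window,

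$$\mathsf I(s'_I;Y')\ge\mathsf I(s_I;Y_\phi)-14D/N,$$

where $s'_I$ are raw states of $\tau'$, and $Y'$ is the view of $\phi(\psi(\tau'))$.

*Proof.* Let $f$ map trajectories to a Euclidean unit ball, and put $M_f(\Psi)=\mathbb E_{\tau'}f(\Psi(\tau'))$. With $\tau''$ an independent copy of $\tau'$,

$$\mathbb E\|M_f-\mathbb EM_f\|^2=\mathbb E_{\tau',\tau''}\operatorname{tr}\operatorname{Cov}_\Psi\big(f(\Psi(\tau')),f(\Psi(\tau''))\big)\le H^2/R.\tag{5}$$

The inequality holds because the trace is at most one and vanishes when the two sets of rows are disjoint. We will use $NH\le|\mathcal Y|$, which follows from $N\le A^H$ and $H\le Z^H$.

*Transcripts.* Apply (5) to the one-hot vector of the encoded window. By Cauchy–Schwarz, the squared total variation between its law given $\Psi$ and its average law has mean at most $|\mathcal Y|H^2/(4R)$. This distance exceeds $1/N$ with probability at most $1/(4|\mathcal Y|)$. Over all windows, the failure probability is at most $1/4$.

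*Tests for information.* For each pair $(I,Y)$, let $q(\cdot\mid s_I)$ mix the conditional law of $Y_\phi$ given $s_I$ under $\tau$, with weight $1-1/N$, and the uniform law, with weight $1/N$. Outside the support of $s_I$, let $q$ be uniform. Put $f_{I,Y}=-\log q(Y_\phi\mid s_I)$. Then

$$0\le f_{I,Y}\le2D,\qquad \mathbb Ef_{I,Y}(\tau)\le\mathsf H(Y_\phi\mid s_I)+2/N.$$

By (5), the mean of $f_{I,Y}(\Psi(\tau'))$ given $\Psi$ deviates from its average by more than $2D/N$ with probability at most $|\mathcal Y|^{-2}$. There are at most $2^{3H+1}\le|\mathcal Y|^2/4$ pairs. Some realization $\psi$ therefore avoids all of these failures.

*Conclusion.* Hypothesis 2 now gives the bound $3/N$. Since $q(\cdot\mid\psi(s'_I))$ is a conditional distribution given $s'_I$, Gibbs' inequality yields

$$\mathsf H(Y'\mid s'_I)\le\mathbb Ef_{I,Y}(\psi(\tau'))\le\mathsf H(Y_\phi\mid s_I)+(6D+2)/N.$$

Smooth the law of $Y'$ in the same way to obtain $q'$. The total variation bound gives

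$$\mathsf H(Y_\phi)\le\mathbb E[-\log q'(Y_\phi)]\le\mathsf H(Y')+(6D+2)/N.$$

Combine the last two displays and use $D\ge2$. ∎

## B Proof of the Self-Simulation Lemma

Under $\mu$, the counter, the actions and the $1+dL\le H$ drawn tags are independent. Call them *good* if $t\ne0$, every level contains a swap, and the drawn tags are distinct. They fail to be good with probability at most

$$\frac1N+dA^{-L}+\frac{H^2}{2R}\le\frac1N+\frac{d}{kN}+\frac1{2N}\le\frac2N.$$

Fix a good outcome. We show that $\Psi(\tau)$ then has exactly the law of a trajectory with counter $t^-$ and the same actions and tags. This suffices, because $t-1$ modulo $N$ is uniform.

**Independent groups.** Let $\bar w_i$ be the word spelled by the fixed actions at level $i$. At each level, the redeemed ticket is a decoy determined by these actions. The remaining randomness splits into independent groups, one per drawn tag.

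- An unredeemed decoy contributes its word and type.
- The redeemed decoy at level $i$ contributes $\Gamma_i=(w,u,x,y,u^+)$. Here $(w,u)$ is its word and type, $x$ is the resulting key, $y$ is the next password, and $u^+$ is the type of the next earned ticket. For $i=d$, the last two entries are absent.
- The initial tag contributes $\Gamma_0=(y,u^+)$, with key $x=1$.

The groups are independent because every earned ticket is discarded. The law of $\Gamma_i$ is given by

$$w\text{ uniform},\qquad(u,x)\sim\nu_{t_i},\qquad y\text{ uniform},\qquad u^+\sim\kappa_{t_{i+1}}\big(\cdot\mid x\mathbf 1\{y=\bar w_{i+1}\}\big),\tag{6}$$

where the first three draws are independent. The bit $x\mathbf 1\{y=\bar w_{i+1}\}$ has mean $k^{-4}$ for $i=0$, and mean $\rho k^{-2}$ for $i\ge1$. Both equal $p$. Thus $u^+\sim q_{t_{i+1}}$, independently of $w$.

The map $\Psi$ commutes with the deterministic transitions. It treats each ticket identically throughout a level, and its replacement of the key and password ignores the written prefix. Hence $\Psi(\tau)$ is assembled in the usual way from $t^-$, the same actions and tags, and transformed groups.

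Each transformed group depends only on the original group and the row of its tag. The tags are distinct, so the transformed groups are independent. It remains to verify (6) with $t^-$ in place of $t$.

**The decoy and its key.** Nothing changes for $i>j$. Let $1\le i\le j$. The transformed key $\hat x$ is the real key if $i=j$, and is $\tilde x_i$ if $i<j$. In particular, the final key remains the real reward.

In both cases, with $u'$ as in (2), we have $(u',\hat x)\sim\nu_{t_i^-+1}$. Given $w$, the bit $\tilde x_{i-1}\mathbf 1\{w=\tilde y_i\}$ is $\mathrm{Ber}(p)$ and is independent of $(u',\hat x,U_i)$. By Lemma A.1(c), the transformed type and key have law $\nu_{t_i^-}$, independently of $w$. Taking the marginal of the word and type also handles unredeemed decoys.

**The next password and ticket.** If $j\le i<d$, then $(x,y,u^+)$ and the digit $t_{i+1}$ are unchanged. Given $x$, the pair $(y,u^+)$ is independent of the decoy and the table. So (6) holds.

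If $0\le i<j$, the transformed entries considered so far depend only on $w$ and the row's entries at levels up to $i$. The new password $\tilde y_{i+1}$ is uniform and independent of them. The new earned type is

$$f_n\big(\tilde x_i\mathbf 1\{\bar w_{i+1}=\tilde y_{i+1}\},\ u',\ U_{i+1}\big),\qquad n=t^-_{i+1}.$$

Here $u'=\tilde u_{i+1}$ if $i+1<j$, and $u'=u^+$ if $i+1=j$. In either case, $u'\sim q_{n+1}$. It is independent of $U_{i+1}$ and the preceding transformed entries. Lemma A.1(b) gives the last conditional law in (6). ∎

## C Proof of Theorem 1

**Parameters.** With one dummy layer, the construction uses

$$1+2b+d(2b+L+1)\le8bd^2\le H$$

layers. Its stochastic transitions are the opening draw, $d$ deals, and $d-1$ redemptions, for a total of $2d\le K$. Each password is drawn on the transition that opens its level.

We have $N=A^{bd}\le A^H$. A state contains at most $L+1$ tickets, so $\log|\mathcal S|=O(H^2\log(ZA))$. Using $\lfloor z\rfloor\ge z/2$ for $z\ge1$, we get $\log k\ge(\log C)/20$. Since $\lfloor K/2\rfloor\ge K/3$,

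$$\log N=d\log k\ge\min\Big\{\frac{K\log C}{60},\ \sqrt{\frac{H\log A\log C}{640}}\Big\}\ge\frac{\mathcal E}{60}.\tag{7}$$

**Coverage.** Condition on $t$. Under $\mu$, the tags are independent of the actions and of all other variables. We claim that the earned ticket has the law of a decoy and that every new key is $\mathrm{Ber}(\rho)$.

This follows by induction on the level. The bit $c$ is $\mathrm{Ber}(p)$, independently of the written word, so the earned ticket has the decoy law. Uniform actions choose the held ticket independently of its contents. By (1), the next key has mean $\rho$.

Under an arbitrary policy, the held tag is one of at most $H$ uniform draws. These draws are independent of the counter and the unread decoys. So a state at a scan or redeem layer satisfies

$$d^\pi(s)\le\Pr(t,\text{unread decoys})\,\frac HR,\qquad d^\mu(s)=\Pr(t,\text{unread decoys})\,\frac{A^{-b_i}q_{t_i}(u)}R.$$

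If $q_{t_i}(u)=0$, no policy reaches the state. Otherwise, the ratio is at most $Hk^4/\lambda\le Hk^8$.

A reachable writing state has $d^\pi(s)\le H/(NR)$ and $d^\mu(s)\ge k^{-8}/(NR)$. Dummy states have ratio one. Including the action multiplies each ratio by at most $A\le k$. The concentrability is therefore at most $Hk^9\le k^{10}\le C$.

**Optimal value.** Consider the policy that copies each password and always keeps its ticket. It earns at least $(1-4/k)^d\ge1-4d/k\ge0.99$.

**Blindness.** Fix any realization $\psi$. At level 1, the image of a writing state does not depend on the real password. A policy that sees only images under $\psi$ therefore matches this password with probability $p$.

If it does not match, a reward requires at least one of the following events:

- some decoy is non-void;
- some ticket dealt with $c=0$ is non-void;
- some void ticket pays.

Indeed, without these events, induction shows that every ticket is void and every new key is zero. There are at most $d(L+2)\le H$ opportunities, each of conditional probability at most $\rho$. Hence $J(\phi\circ\psi)\le p+H\rho\le0.01$ for every $\phi$.

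**The twin.** Apply Lemma A.2 with $\tau,\tau'\sim\mu$ and with the whole trajectory as the only window. Hypothesis 1 holds because a trajectory contains at most $H$ uniformly drawn tags. Hypothesis 2 is Lemma 1. Put $\phi'=\phi\circ\psi$.

Parts 1–3 follow from blindness, (7), and the identity $\mathsf H(s_I\mid Y)=\mathsf H(s_I)-\mathsf I(s_I;Y)$. For an objective of scale at most one, $N\ge100$ gives

$$\mathcal L(\phi')-\mathcal L(\phi)\le\max\big\{\sqrt{3/N},\,14/N\big\}=\sqrt{3/N}\le N^{-1/3}\le e^{-\mathcal E/180}.\tag{8}$$

This is part 4. ∎

## D Hard Instances with a Static Background

We prove Theorem 2. Take $b=\lceil\log_A(100H)\rceil$, $k=A^b$, $d=d_W$, $N=k^d$ and $R=|\mathcal Y|^4$. Then $100H\le k<100HA$.

For each $t\in\{0,\dots,N-1\}$, define $M_t$ by making three changes to Section 3.

- The counter is the fixed parameter $t$ and is not part of the state.
- There are no decoys. The scan phase consists of $W$ layers in which every action keeps the ticket.
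- The tag is drawn with the initial state and appears in every state.

The tag is now a static background. The construction needs at most $1+2b+d(2b+W+1)\le d(W+6b)\le H$ layers, and $N\le A^H$. Apart from the tag, each layer has at most $k^8$ states. The coverage and optimal-value bounds of Appendix C apply as before.

For $t\ge1$, the formulas of Section 3.1 define a random map $\Psi_t$ from states of $M_t$ to states of $M_{t-1}$. The blindness bound holds for each of its realizations.

**Windows are simulated exactly.** Let *stretch $i$* run from the first scan layer of level $i$ to the redeem layer of level $i+1$. Stretch 0 starts at layer 1, and stretch $d$ ends with the reward. Consecutive stretches share $W+1$ states, so every window of length $W$ lies in a stretch.

Condition on the tag and the actions within stretch $i$. For $i\ge1$, the word and type of its opening ticket have the decoy law, by the induction in Appendix C. The stretch is thus a function of one group $\Gamma_i$ with law (6). The computation for a single group in Appendix B shows that its image under $\Psi_t$ has exactly the law of stretch $i$ in $M_{t-1}$.

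**Choosing the instance.** In $M_t$, put

$$\widetilde{\mathcal L}_t(\phi)=F(P_\phi)-\sum_{I,Y}\alpha_{I,Y}\,\mathsf I(s_I;Y_\phi),\qquad V_t=\min_\phi\widetilde{\mathcal L}_t(\phi).$$

This differs from $\mathcal L$ by a term independent of $\phi$. Since the scale is at most one, all its values, over all $t$ and $\phi$, lie in an interval of length one. Some $t\ge1$ therefore satisfies $V_{t-1}-V_t\le1/(N-1)$.

Let $\phi$ attain $V_{t-1}$. Apply Lemma A.2 to all windows of length $W$, with $\tau$ from $M_{t-1}$ and $\tau'$ from $M_t$. As in (8), we obtain a blind encoder $\phi'$ in $M_t$ with

$$\widetilde{\mathcal L}_t(\phi')\le V_{t-1}+\sqrt{3/N}\le V_t+\frac1{N-1}+\sqrt{3/N}\le V_t+\frac2{\sqrt N}.$$

Finally, $N\ge H^{d_W}$. ∎

## E Proofs of Theorem 3 and Corollary 4

**Scale.** Each $\ell_j$ takes values in $[-2A^B,H]$, and the weights sum to at most two. The weighted sum thus has range at most $6HA^B$. So (3) is 1-Lipschitz in total variation, and hence 1-stable.

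**Defects.** Consider a weighted link from $h$ to $h'$. Put

$$y_\pi(s)=\mathbb E_\pi[v(s_{h'})\mid s_h=s],\qquad y_\star(s)=\max_{\pi'}\mathbb E_{\pi'}[v(s_{h'})\mid s_h=s].$$

Under $\mu$, the link's conditional mean given $s_h$ is $v^2-2vy_\pi=e-y_\star^2$, where

$$e=(v-y_\pi)^2+y_\star^2-y_\pi^2\ \ge\ (v-y_\pi)^2+(y_\star-y_\pi)^2.\tag{9}$$

Its mean lies in $[-1,1]$. Call $\mathbb E_\mu e(s_h)$ its *defect*. The defect of a residual link is its mean under $\mu$. Let $e_j$ be the sum of the defects in segment $j$.

**Near-minimizers have small defects.** Since $Z\ge A(G+1)$, every deterministic policy and grid-valued function arise jointly from some encoder and head. The pair $(\pi,v)$ given by $\phi$ and its best head therefore minimizes $\mathbb E_\mu\sum_j\xi^{m-j}\ell_j$ over all such pairs, up to $\xi^m$.

Modify $(\pi,v)$ on the layers of segment $j$ only, working backward. On its weighted link, use a deterministic Markov policy that attains $y_\star$, and set $v(s_h)$ to the nearest grid point to $y_\star(s_h)$. On each residual link, set $v(s)$ to the largest value of a successor, and let $\pi$ choose that successor. The new total defect is at most $G^{-2}\le\xi$.

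Later segments are unchanged, and so is the function $y_\star$ of segment $j$. Among earlier links, only the last link of segment $j-1$ can change. It is a weighted link, so its mean rises by at most two. Near-minimality gives

$$\xi^{m-j}(e_j-\xi)-2\xi^{m-j+1}\le\xi^m.$$

Thus $e_j\le4\xi$ for every $j$.

**Small defects give a good policy.** Let $\pi^\star$ be optimal. Telescoping over the links gives

$$J^\star-J(\pi)=\sum_{\text{links }h\to h'}\Big(\mathbb E_{\pi^\star}[v(s_{h'})-v(s_h)]+\mathbb E_\pi[v(s_h)-v(s_{h'})]\Big).$$

A residual link is a nonnegative function of $(s_h,a_h)$. By concentrability, each of its two terms is at most $4C\xi\le2\sqrt{C\xi}$.

For a weighted link, (9) gives $y_\star-v\le\sqrt{2e}$ and $v-y_\pi\le\sqrt e$. By Jensen's inequality and concentrability, its two terms sum to at most $(1+\sqrt2)\sqrt{4C\xi}$.

There are at most $H$ links, so $J^\star-J(\pi)\le6H\sqrt{C\xi}=\varepsilon$. This proves Theorem 3. ∎

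**Proof of Corollary 4.** For the upper bound on $\gamma^\star$, use the MDP of Theorem 1 and its stochastic layers. Given any objective of scale at most one, apply parts 1 and 4 to a minimizing encoder.

For the lower bound, take $\varepsilon=1/2$. Assumption 1 gives $\xi\ge C^{-2}$, $6HA\le C$ and $16AH\sqrt C\le C\le Z$. Splitting by turns gives a margin $\gamma$ with

$$\log(1/\gamma)\le(2K+3)\log C\le4K\log C.$$

For blocks, put $X=\sqrt{H\log A\log C}$ and $B=\lceil X/\log A\rceil$. Since $C\le A^H$, we have $B\le H$ and $X\ge\log C$. Hence

$$\log(1/\gamma)\le2(H/B+1)\log C+B\log A+\log(6H)\le3X+3\log C\le6X.$$

The better of the two choices has margin at least $e^{-6\mathcal E}$. ∎
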